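# Combining Biomarkers under Contamination: When Maximizing the True Positive Rate for a Fixed False Positive Rate Has Minimax Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** In simulations, linear biomarker combinations that maximize the true positive rate (TPR) at a fixed false positive rate (FPR) have resisted outliers better than robust logistic regression. We ask whether any method of the same kind can do better. For biomarkers with positive densities, with less than a third of each group contaminated, we find the exact population-level maximum bias of this method. We also give a lower bound for every method that never selects a combination with a dominated ROC curve. If the ROC curves of linear combinations do not cross, maximizing the TPR at one suitable FPR attains the bound; if they cross, every single FPR can fail. For normal, $t$ and similar elliptical biomarkers with proportional scatter, the bound extends to every method that minimizes a monotone loss of the score, including robust logistic regression. Finally, if no model is assumed and the observed distributions are smooth with a unique optimum, maximizing the TPR has the smallest worst-case regret among all methods, to first order in the contamination.

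*Keywords:* Biomarker combinations; Contamination; Maximum bias; ROC curve; True positive rate.

## 1 Introduction

Biomarker studies often contain observations from neither of the populations of interest, because of assay failures, mislabeled specimens, or unrelated disease. A method for combining biomarkers should therefore be judged partly by how far such observations can move it.

Meisner et al. (2021) proposed choosing a linear combination to maximize the TPR subject to a bound on the FPR. In one of their simulations, about 6% of the observations were outlying controls. Their method reached a mean TPR of 72%, against 56% for the robust logistic regression of Bianco and Yohai (1996). The method was not designed for robustness, and the outliers sat at a single point. This raises a question: *when outliers can be placed anywhere, how robust is the method, and can any other summary of the ROC curve, or any robust loss function, improve on it?*

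We determine the method's maximum bias for all case and control distributions with positive densities. When the ROC curves of linear combinations do not cross, no ROC-based method improves on the best choice of FPR. In a broad elliptical model, no monotone loss function does either. That optimum is nevertheless of order $\sqrt\epsilon$ for a contamination fraction $\epsilon$, whereas order $\epsilon$ is possible if normality is known. Without a model, and under a smoothness condition, no method improves on its worst-case regret to first order.

## 2 Background

### 2.1 ROC Curve and Related Measures

Let $X\in\mathbb R^p$, $p\ge2$, have distribution $F_0$ among controls and $F_1$ among cases. Throughout, a *pair* $F=(F_0,F_1)$ consists of two distributions with everywhere positive densities. For a unit vector $\theta$ and a threshold $\delta$, let
$$\mathrm{FPR}(\theta,\delta)=F_0(\theta^\top X>\delta),\qquad \mathrm{TPR}(\theta,\delta)=F_1(\theta^\top X>\delta).$$
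The ROC curve $R_\theta(t)$ is the TPR at the threshold whose FPR is $t$. We set $R_\theta(t)=0$ for $t\le0$ and $R_\theta(t)=1$ for $t\ge1$. The curve is jointly continuous in $(\theta,t)$ and strictly increasing on $[0,1]$. The best attainable TPR is $V(t)=\max_\theta R_\theta(t)$. A superscript, as in $R^G_\theta$, indicates a pair other than $F$.

Many summaries are *weighted areas* $\int R_\theta\,dw$, where $w$ is a probability measure on $(0,1)$. Uniform weights give the area under the curve (AUC) and the normalized partial AUC. A point mass gives the TPR at a fixed FPR.

### 2.2 Biomarker Combinations

A combination is *dominating* if $R_\theta=V$. One exists for normal biomarkers with proportional covariance matrices (Su and Liu, 1993), and whenever risk increases with a linear score (McIntosh and Pepe, 2002). A dominating combination maximizes every weighted area. The choice among these summaries must then rest on other grounds, such as efficiency (Pepe et al., 2006) or robustness.

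Theory for maximizing the TPR includes consistency (Meisner et al., 2021), cube root asymptotics (Huang and Sanda, 2022), and second-order threshold correction (Huang, 2026), all for uncontaminated samples. Osom et al. (2026) repeated the outlier experiment for a related method. We know of no maximum bias theory for these methods.

The closest earlier work concerns linear regression under the contamination model of Huber (1964). Martin, Yohai and Zamar (1989) and Yohai and Zamar (1993) showed that minimizing one quantile of the absolute residuals gives minimax bias among residual-based estimators. Berrendero and Zamar (2001) computed maximum bias curves for non-elliptical regressors. We take two ideas from this work: defining a class of methods through a dominance relation, and placing distant outliers that favor one coefficient vector over its competitors. The gap between bias of order $\sqrt\epsilon$ and order $\epsilon$ is also known in regression (Maronna and Yohai, 1993). Those results do not apply to the present problem, which has two contaminated samples, no residual, and criteria with different invariances.

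## 3 Methodology

### 3.1 Description

Fix $\epsilon_0,\epsilon_1\in(0,1/3]$ and put $\eta_d=\epsilon_d/(1-\epsilon_d)$. Instead of $F$ we observe a pair $G$ in the set $\mathcal N(F)$ defined by
$$G_d=(1-e_d)F_d+e_dH_d,\qquad 0\le e_d<\epsilon_d,$$
where $H_d$ is any distribution with a density. Point masses are allowed in Section 3.3.

A *rule* assigns a set of unit vectors to each pair $G$. Its *output set* $\mathcal O$ is the union of these sets over $\mathcal N(F)$. If the rule returns nothing for some $G\in\mathcal N(F)$, we take $\mathcal O$ to be the whole sphere. Given a reference direction $\theta_*$ and an inner product, the *maximum bias* is
$$b(\mathcal O)=\min\Big\{\frac\pi2,\ \sup_{\theta\in\mathcal O}\angle(\theta,\theta_*)\Big\}.$$

A *pointed cone* is a closed convex cone containing no line. Let $\operatorname{hull}(A)$ be the intersection of the pointed cones containing $A$, or $\mathbb R^p$ if there are none. Circular cones with half-angle below $\pi/2$ are pointed. Thus $A\subseteq\operatorname{hull}(A')$ implies $b(A)\le b(A')$ for every reference direction and inner product.

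We say that $\theta$ *beats* $\theta'$ under $G$ *through* a map $T:\mathbb R\to\mathbb R$ if, for every $\delta$,
$$\mathrm{FPR}^G(\theta,T\delta)<\mathrm{FPR}^G(\theta',\delta),\qquad \mathrm{TPR}^G(\theta,T\delta)>\mathrm{TPR}^G(\theta',\delta).$$
Such a map exists exactly when $R^G_\theta>R^G_{\theta'}$ on $(0,1)$. We consider two classes of rules.

- A rule is *ROC-based* if it never returns a combination that is beaten. Maximizing any weighted area is ROC-based.
- A rule is *monotone* if it never returns a combination that is beaten through an increasing affine map. This larger class also contains logistic regression and the Bianco–Yohai method (Appendix A).

The most and least favorable distortions of an ROC curve are
$$R^+_\theta(t)=(1-\epsilon_1)R_\theta\Big(\frac{t}{1-\epsilon_0}\Big)+\epsilon_1,\qquad R^-_\theta(t)=(1-\epsilon_1)R_\theta\Big(\frac{t-\epsilon_0}{1-\epsilon_0}\Big).$$
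Define
$$\mathcal B_w=\Big\{\theta:\int R^+_\theta\,dw>\max_{\theta'}\int R^-_{\theta'}\,dw\Big\}.$$
Write $\mathcal B_t$ when $w$ is the point mass at $t$, and let $\mathcal B=\bigcap_{0<t<1}\mathcal B_t$. For $t\le\epsilon_0$, $\mathcal B_t$ is the whole sphere. For $t=\epsilon_0+(1-\epsilon_0)u$ with $0<u<1$,
$$\theta\in\mathcal B_t\iff R_\theta(u+\eta_0)+\eta_1>V(u).\tag{3.1}$$
The last inequality always holds at $u=0$ and $u=1$, so $\mathcal B$ is the set on which it holds for all $u\in[0,1]$.

### 3.2 Robustness Properties

We use the following conditions, each only where stated.

1. The ROC curves do not cross: for all $\theta,\theta'$, either $R_\theta\le R_{\theta'}$ or $R_\theta\ge R_{\theta'}$.
2. There are $m_0\ne m_1$ and a positive definite $\Sigma$ such that, under $F_d$, the distribution function $\Gamma_d$ of $\theta^\top(X-m_d)/(\theta^\top\Sigma\theta)^{1/2}$ does not depend on $\theta$. Its density $g_d$ is positive, and $1/g_d$ is strictly convex.
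3. The observed pair $G$ has continuous densities. Its rates are continuously differentiable in $(\theta,\delta)$, $\theta\neq0$, with negative derivatives in $\delta$. At the chosen $t\in(0,1)$, $R^G_\theta(t)$ has a unique maximizer $\theta_t$ on the sphere.

**Theorem 1.** *For every pair $F$, the following hold.*

*(a) The rule that maximizes $\int R^G_\theta\,dw$ has $\mathcal O\subseteq\mathcal B_w\subseteq\operatorname{hull}(\mathcal O)$. Its maximum bias is therefore exactly $b(\mathcal B_w)$.*

*(b) Every ROC-based rule has $\mathcal B\subseteq\operatorname{hull}(\mathcal O)$, and hence maximum bias at least $b(\mathcal B)$.*

*(c) If a dominating combination exists, some ROC-based rule, depending on $V$ and $(\epsilon_0,\epsilon_1)$, has $\mathcal O\subseteq\mathcal B$.*

*(d) Under condition (1), $\mathcal B=\mathcal B_{t^*}$ for some $t^*$. Maximizing the TPR at FPR $t^*$ then has minimax bias among ROC-based rules.*

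Condition (2) includes normal and multivariate $t$ biomarkers with proportional scatter matrices. Under it, we measure angles from $\theta_*=\Sigma^{-1}(m_1-m_0)$ in the inner product given by $\Sigma$. The separation achieved by $\theta$ is
$$\kappa(\theta)=\frac{\theta^\top(m_1-m_0)}{(\theta^\top\Sigma\theta)^{1/2}}=\Delta\cos\angle(\theta,\theta_*),\qquad \Delta=\kappa(\theta_*).$$
Let $\chi_d(x)=\Gamma_d^{-1}\{\Gamma_d(x)-\eta_d\}$, with value $-\infty$ if $\Gamma_d(x)\le\eta_d$. Put $\kappa_t=-\infty$ for $t\le\epsilon_0$, and otherwise
$$\kappa_t=\chi_0(x_t)+\chi_1(\Delta-x_t),\qquad x_t=\Gamma_0^{-1}\Big(\frac{1-t}{1-\epsilon_0}\Big).$$

**Theorem 2.** *Under condition (2), $\kappa_t$ has a unique maximizer $t^*$. Write $\kappa^*=\kappa_{t^*}$.*

*(a) Maximizing the TPR at FPR $t$ has maximum bias $\arccos\{\max(\kappa_t,0)/\Delta\}$.*

*(b) Every monotone rule has maximum bias at least $b^*=\arccos\{\max(\kappa^*,0)/\Delta\}$.*

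*(c) If $\kappa^*>0$, the TPR at $t^*$ is the only weighted area whose maximization attains $b^*$.*

*(d) If $\Gamma_0=\Gamma_1=\Gamma$ and $\epsilon_0=\epsilon_1=\epsilon$, then*
$$\kappa^*=2\,\Gamma^{-1}\Big\{\Gamma(\Delta/2)-\frac{\epsilon}{1-\epsilon}\Big\}.$$
*In this case $b^*$ is also attained by maximizing $\min\{\mathrm{TPR}^G(\theta,\delta),\,1-\mathrm{FPR}^G(\theta,\delta)\}$ over $(\theta,\delta)$.*

The rule in part (d) maximizes the TPR at the FPR where sensitivity equals specificity. It requires no knowledge of $\epsilon$, $\Delta$, $\Gamma$ or $\Sigma$, so one rule is minimax at all these contamination levels simultaneously.

The next result compares against all rules. Suppose only $G$ is known and no model is assumed for $F$. The worst-case regret of a combination is
$$\operatorname{Reg}(\theta)=\sup_{F:\,G\in\mathcal N(F)}\{V^F(t)-R^F_\theta(t)\}.$$

**Theorem 3.** *Under condition (3), let $\lambda$ be the slope of $R^G_{\theta_t}$ at $t$. As $\epsilon_0+\epsilon_1\to0$, both $\inf_\theta\operatorname{Reg}(\theta)$ and $\operatorname{Reg}(\theta_t)$ equal*
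$$\epsilon_1+\lambda\epsilon_0+o(\epsilon_0+\epsilon_1).$$

The proofs are in Appendix B and use three lemmas. Lemma 1 bounds the observed ROC curves. Lemmas 2 and 3 construct one contamination under which a chosen combination beats an entire cone of competitors. For Theorem 2, the thresholds that accomplish this lie between a concave and a convex function. They can therefore be taken on a straight line, which extends the bound from ROC summaries to loss functions. Theorem 3 uses an indistinguishability argument in the spirit of Kearns and Li (1993).

### 3.3 Implementation Details

The estimator of Meisner et al. (2021) replaces each indicator in the empirical rates by $\Phi\{(\theta^\top X-\delta)/h\}$, where $\Phi$ is the standard normal distribution function. It inherits the guarantee in Theorem 1(a).

**Proposition 1.** *Take independent samples from $F_0$ and $F_1$ with sizes tending to infinity. Add arbitrary points to group $d$, possibly depending on the samples and forming at most a fixed fraction $e_d<\epsilon_d$ of the group. Let $h\to0$, and let $(\tilde\theta,\tilde\delta)$ maximize the smoothed TPR to within $o(1)$, subject to a smoothed FPR of at most $t$. Then, almost surely, $\tilde\theta\in\mathcal B_t$ for all large sample sizes.*

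The original bandwidth is proportional to a sample standard deviation, which outliers can inflate. To apply Proposition 1, it should be replaced by one that tends to zero whatever the contamination.

## 4 Examples

### 4.1 Conditionally Normal Biomarkers

Take normal biomarkers with a common covariance matrix and $\epsilon_0=\epsilon_1=\epsilon$, and write $\eta=\epsilon/(1-\epsilon)$. Integrating $R^\pm_\theta$ shows that the set $\mathcal B_w$ for the AUC is $\{\kappa(\theta)>\kappa_{\rm AUC}\}$, where
$$\kappa_{\rm AUC}=\sqrt2\,\Phi^{-1}\{\Phi(\Delta/\sqrt2)-2\eta-\eta^2\}$$
and $\Phi^{-1}$ of a nonpositive number is $-\infty$. Table 1 evaluates the formulas.

*Table 1. Worst-case separation $\Delta\cos b$ when the uncontaminated separation is $\Delta=2$.*

| $\epsilon$ | AUC | TPR, $t=0.1$ | TPR, $t=0.2$ | TPR, $t=0.3$ | Best monotone rule | $t^*$ |
|---|---|---|---|---|---|---|
| 0.05 | 1.26 | 1.49 | 1.60 | 1.57 | 1.60 | 0.20 |
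| 0.10 | 0.69 | 0 | 1.21 | 1.20 | 1.23 | 0.24 |

For this $\Delta$, the worst-case separation reaches zero at about 16% contamination for the AUC and 25% for the best monotone rule. For general $\Delta$, with $\phi=\Phi'$ and $\epsilon\to0$,
$$\frac{\Delta-\kappa_{\rm AUC}}{\Delta-\kappa^*}\to\sqrt2\,e^{\Delta^2/8},\qquad b^*\sim2\Big\{\frac{\epsilon}{\Delta\,\phi(\Delta/2)}\Big\}^{1/2}.$$
The relative cost of using the AUC thus grows without bound as the biomarkers improve.

If normality is known, a minimum distance construction (Donoho and Liu, 1988) does better. Choose a normal pair with common covariance whose half-space probabilities are within $\epsilon$ of those of $G$; the true pair qualifies. Comparing two quantiles of each projection shows that the chosen means and covariance are within $O(\epsilon)$ of the truth. The resulting Fisher discriminant has bias $O(\epsilon)$. By Theorem 2, for small $\epsilon$ any rule this robust must sometimes select a combination whose observed ROC curve lies strictly below another at every FPR.

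### 4.2 Normal Biomarkers with Logistic Risk

In the outlier experiment of Meisner et al. (2021), the uncontaminated $X$ is standard normal and risk is a logistic function of $\theta_*^\top X$. By the inequality of Slepian (1962), bivariate normal orthant probabilities increase with the correlation. Hence $P(\theta^\top X>\delta,\ \text{case})$ increases with $\theta^\top\theta_*$, while $P(\theta^\top X>\delta)$ is constant over unit vectors. Condition (1) follows, and Theorem 1(d) applies.

### 4.3 Crossing ROC Curves

A dominating combination alone does not make one FPR sufficient. Let $\epsilon_0=\epsilon_1=\epsilon$. In group $d$, take independent $S\sim N(d,1)$, $Z$ uniform on $[-1,1]$, and standard normal $N_1,N_2$. Put
$$X=\big(S,\ Z\,1(S>1)+\epsilon^2N_1,\ Z\,1(S<-1)+\epsilon^2N_2\big).$$
The likelihood ratio is $e^{S-1/2}$, so $\theta_*=(1,0,0)$ dominates. We use Euclidean angles and let $\epsilon\to0$.

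Without the terms $\epsilon^2N_i$, the score $X_1+X_2$ classifies exactly as $S$ does at thresholds $\delta\le0$. So does $X_1+X_3$ at thresholds $\delta\ge0$. Those scores have bounded densities, so restoring the terms changes their rates by $O(\epsilon^2)$. For small $\epsilon$, (3.1) then puts one of the two directions in each $\mathcal B_t$. Every choice of FPR has maximum bias at least $\pi/4$.

In contrast, $b(\mathcal B)\to0$. Suppose $\theta_\epsilon\in\mathcal B$ converges to $\theta$. By (3.1), some half-space $A$ with normal $\theta_\epsilon$ has error rates at most $\eta$ above those of $\{S>2\}$. Therefore
$$\int_{A\triangle\{S>2\}}|e^{S-1/2}-e^{3/2}|\,dF_0\le(1+e^{3/2})\eta\to0.$$
The thresholds of these half-spaces are bounded, so a subsequence has a limit $c$. Then $\theta_1S+\theta_2Z\ge c$ almost surely on $\{S>2\}$, and the reverse holds on $\{1<S<2\}$. This forces $\theta_2=0$ and $\theta_1\ge0$. The same argument at $S=-2$ gives $\theta_3=0$. Thus the rule of Theorem 1(c) has maximum bias tending to zero.

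## 5 Discussion

Averaging over a range of FPRs might be expected to protect against outliers. When ROC curves do not cross, it cannot improve on the best single FPR. In the elliptical model of Theorem 2, it is strictly worse whenever that FPR retains any separation. The most robust FPR need not be the clinical one, and an FPR at or below the control contamination level gives no protection. When the curves do not cross, one can fit the combination at $t^*$ and set the clinical threshold afterward.

Our lower bounds concern population versions of the rules and do not account for sampling variability. Outside Theorem 2(d), the optimal FPR depends on unknown quantities. Methods that downweight observations according to their position in biomarker space are generally not monotone, so Theorem 2 does not restrict them. A rule that attains Theorem 1(c) without knowing $V$ would be of interest.

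## Appendix A

**Proposition 2.** *Let $\ell_1$ be nonincreasing and $\ell_0$ nondecreasing, both real-valued and bounded below, and not both constant. The rule returning $\beta/\|\beta\|$ for the minimizers $(a,\beta)$, $\beta\ne0$, of $\sum_dE_{G_d}\ell_d(a+\beta^\top X)$ is monotone.*

*Proof.* The minimum is finite because $\beta=0$ gives a finite value. Suppose a minimizer has direction $\theta'$, and $\theta$ beats $\theta'$ through an increasing affine $T$. The score $Y=T^{-1}(\theta^\top X)$ is affine in $X$. At every $\delta$, its survival function exceeds that of $\theta'^\top X$ among cases and is smaller among controls.

Replace $\theta'^\top X$ by $Y$. The loss in group $d$ changes by the Stieltjes integral of the difference of the survival functions with respect to $\ell_d(a+\|\beta\|\delta)$. Both changes are nonpositive and one is negative, a contradiction. ∎

Group weights can be absorbed into $\ell_d$. The logistic, hinge and exponential losses qualify. For the Bianco–Yohai method, let $\psi\ge0$ be the derivative of the function applied to the deviance, and let $\pi=1/(1+e^{-s})$. Its losses, including the consistency correction, satisfy $\ell_0(s)=\ell_1(-s)$ and
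$$\ell_1'(s)=-(1-\pi)\big[(1-\pi)\psi(-\log\pi)+\pi\psi\{-\log(1-\pi)\}\big]\le0.$$

## Appendix B

Write $R^\pm_{\theta,e}$ for $R^\pm_\theta$ with $e=(e_0,e_1)$ in place of $(\epsilon_0,\epsilon_1)$. Let
$$\tau(r)=F_0(\|X\|\ge r)+F_1(\|X\|\ge r).$$
This function is continuous and positive, and decreases to zero.

**Lemma 1.** *If $G\in\mathcal N(F)$ has contamination proportions $e$, then*
$$R^-_\theta\le R^-_{\theta,e}\le R^G_\theta\le R^+_{\theta,e}\le R^+_\theta\quad\text{on }(0,1).$$
*The first inequality is strict for $t>\epsilon_0$, and the last for $t\le1-\epsilon_0$.*

*Proof.* For every half-space $A$, we have $(1-e_d)F_d(A)\le G_d(A)\le(1-e_d)F_d(A)+e_d$. This gives the two middle inequalities.

As either $e_d$ increases, $R^+_{\theta,e}$ is nondecreasing and $R^-_{\theta,e}$ is nonincreasing. The dependence on $e_1$ is strict wherever $R^+_{\theta,e}<1$ and $R^-_{\theta,e}>0$, respectively. This gives the remaining claims. ∎

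**Lemma 2.** *Let $C$ be a pointed cone and $\theta\notin C$. There is a random vector $U$ with a density such that $\theta^\top U>1$ and $\theta'^\top U<-1$ for every unit $\theta'\in C$.*

*Proof.* By separation, the polar cone of $C$ contains a vector $v$ with $\theta^\top v>0$. Since $C$ is pointed, its polar has nonempty interior, so we may take $v$ in that interior. Then $\theta'^\top v$ is negative and bounded away from zero over unit $\theta'\in C$. Take $U$ uniform on a small ball around a large multiple of $v$. ∎

**Lemma 3.** *Let $C$ be a pointed cone and $\theta\notin C$ a unit vector. Suppose there are constants $0<\eta_d'<\eta_d$, $L\ge1$ and $M>0$, and for each unit $\theta'\in C$ a map $T$, such that:*

*(i) for all $\delta$, $\mathrm{FPR}(\theta,T\delta)\le\mathrm{FPR}(\theta',\delta)+\eta_0'$ and $\mathrm{TPR}(\theta,T\delta)\ge\mathrm{TPR}(\theta',\delta)-\eta_1'$;*

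*(ii) $|T\delta|\le LM$ for $|\delta|\le M$, and $1/L\le T\delta/\delta\le L$ for $|\delta|>M$.*

*Then there is a single $G\in\mathcal N(F)$ under which $\theta$ beats every unit $\theta'\in C$ through the corresponding $T$.*

*Proof.* Choose $e_d<\epsilon_d$ with $e_d/(1-e_d)>\eta_d'$. Increasing $M$ preserves (ii), so assume $\tau(M/L)<\min(e_0,e_1)$. Take $U$ from Lemma 2 and an independent variable $\rho\ge LM$ with
$$P(\rho>Lr)=\frac{\tau(r/L)}{\tau(M/L)},\qquad r\ge M.$$
Let $H_1$ and $H_0$ be the distributions of $\rho U$ and $-\rho U$.

Suppose $|\delta|\le M$. Then $(\theta,T\delta)$ classifies every contaminating observation correctly, and $(\theta',\delta)$ misclassifies all of them. By (i), the advantage of $\theta$ in group $d$ is at least $e_d-(1-e_d)\eta_d'>0$.

Suppose $\delta>M$. Contaminating cases have negative $\theta'$ scores, and contaminating controls have negative $\theta$ scores. Since $\delta/L\le T\delta\le L\delta$,
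$$\mathrm{TPR}^G(\theta,T\delta)\ge e_1P(\rho>L\delta)>\tau(\delta/L)\ge\mathrm{TPR}^G(\theta',\delta),$$
$$\mathrm{FPR}^G(\theta',\delta)\ge e_0P(\rho>L\delta)>\tau(\delta/L)\ge\mathrm{FPR}^G(\theta,T\delta).$$

Finally, suppose $\delta<-M$. In the same way, $1-\mathrm{FPR}^G(\theta,T\delta)$ and $1-\mathrm{TPR}^G(\theta',\delta)$ exceed $\tau(|\delta|/L)$. Both $1-\mathrm{FPR}^G(\theta',\delta)$ and $1-\mathrm{TPR}^G(\theta,T\delta)$ are at most this number. ∎

**Proof of Theorem 1.** (a) Maximizers exist by continuity. If $\theta$ is one, Lemma 1 gives, for every $\theta'$,
$$\int(R^+_\theta-R^-_{\theta'})\,dw>\int(R^G_\theta-R^G_{\theta'})\,dw\ge0.$$
The first inequality is strict because every $t$ lies in one of the two ranges in that lemma. Thus $\mathcal O\subseteq\mathcal B_w$.

Now suppose a pointed cone $C$ contains $\mathcal O$ but omits some $\theta\in\mathcal B_w$. By continuity, there are positive $e_d<\epsilon_d$ with
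$$\int R^+_{\theta,e}\,dw>\max_{\theta'}\int R^-_{\theta',e}\,dw.\tag{B.1}$$
Let $H_1$ and $H_0$ be the distributions of $MU$ and $-MU$, with $U$ from Lemma 2. At any fixed threshold, $\theta$ classifies all contaminating observations correctly once $M$ is large. Hence $\liminf_{M\to\infty}R^G_\theta(t)\ge R^+_{\theta,e}(t)$ for every $t\in(0,1)$.

Consider a unit $\theta'\in C$ and a threshold $\delta$ with observed FPR $t<1-\tau(M)$. Necessarily $\delta\ge-M$. The observed TPR equals $R^-_{\theta',e}(t)$ if $|\delta|\le M$, and is at most $\tau(M)$ if $\delta>M$. Therefore
$$\int R^G_{\theta'}\,dw\le\int R^-_{\theta',e}\,dw+\tau(M)+w\big([1-\tau(M),1)\big).$$
The last two terms tend to zero. By Fatou's lemma and (B.1), for large $M$ the area of $\theta$ exceeds that of every unit vector in $C$. This contradicts $\mathcal O\subseteq C$.

(b) Suppose a pointed cone $C$ contains $\mathcal O$ but omits some $\theta\in\mathcal B$. By (3.1) and compactness, there are $0<\eta_d'<\eta_d$ with
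$$R_\theta(u+\eta_0')+\eta_1'\ge V(u),\qquad 0\le u\le1.$$
Choose $\bar u\in(\eta_0',1)$ with $R_\theta(\bar u)\ge1-\eta_1'$. Take $M$ so large that $\tau(M)\le\min_d\eta_d'$ and all thresholds of $\theta$ with FPR in $[\eta_0',\bar u]$ lie in $[-M,M]$.

For a unit $\theta'\in C$ and $|\delta|\le M$, let $T\delta$ be the threshold at which $\theta$ has FPR
$$\min\{\bar u,\ \mathrm{FPR}(\theta',\delta)+\eta_0'\}.$$
For $|\delta|>M$, let $T\delta=\delta$. The hypotheses of Lemma 3 hold with $L=1$. Under the resulting $G$, an ROC-based rule returns nothing in $C$, a contradiction.

(c) Let $\theta_*$ dominate, and maximize
$$\min_{\epsilon_0\le t\le1-\epsilon_0}\{R^G_\theta(t)-R^-_{\theta_*}(t)\}.$$
By continuity, maximizers exist and the rule is ROC-based. By Lemma 1 the criterion is nonnegative at $\theta_*$. Any maximizer therefore satisfies $R^+_\theta>R^G_\theta\ge R^-_{\theta_*}$ on $[\epsilon_0,1-\epsilon_0]$. Outside this interval, $R^+_\theta>R^-_{\theta_*}$ holds automatically. Hence $\theta\in\mathcal B$.

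(d) By (3.1) and compactness, $\mathcal B$ is open in the sphere. If it is the whole sphere, any $t^*$ will do. Otherwise, choose $\theta\notin\mathcal B$ with the largest AUC, and choose $t^*$ with $\theta\notin\mathcal B_{t^*}$. By condition (1), every $\theta'\notin\mathcal B$ has $R_{\theta'}\le R_\theta$, so $\theta'\notin\mathcal B_{t^*}$. Thus $\mathcal B=\mathcal B_{t^*}$. ∎

**Proof of Theorem 2.** An affine change of coordinates preserves contamination neighborhoods, pointed cones, and beating through an increasing affine map. We may therefore take $m_0=0$ and $\Sigma=I$. Each $\Gamma_d$ is symmetric, and
$$\mathrm{FPR}(\theta,\delta)=1-\Gamma_0(\delta),\qquad \mathrm{TPR}(\theta,\delta)=\Gamma_1\{\kappa(\theta)-\delta\}.$$

We first show that $\chi_d$ is strictly concave where finite. Put $I_d=g_d\circ\Gamma_d^{-1}$. The function $\log I_d$ is locally Lipschitz, with derivative $-(1/g_d)'\circ\Gamma_d^{-1}$ almost everywhere. It is therefore strictly concave. Consequently
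$$\chi_d'(x)=\frac{I_d\{\Gamma_d(x)\}}{I_d\{\Gamma_d(x)-\eta_d\}}$$
is continuous, positive and strictly decreasing.

The sum $\chi_0(x)+\chi_1(\Delta-x)$ is finite on the interval
$$\Gamma_0^{-1}(\eta_0)<x<\Delta-\Gamma_1^{-1}(\eta_1),$$
which is nonempty because $\eta_d\le1/2$. The sum is strictly concave and tends to $-\infty$ at both ends. It has a unique maximizer $x^*=x_{t^*}$, at which
$$\chi_0'(x^*)=\chi_1'(\Delta-x^*)>0.\tag{B.2}$$

(a) Substitution in (3.1) gives $\mathcal B_t=\{\theta:\kappa(\theta)>\kappa_t\}$. Apply Theorem 1(a).

(b) Suppose a monotone rule has maximum bias $b<b^*$. Let $C$ be the circular cone of half-angle $b$ around $\theta_*$. Choose $\theta$ at an angle in $(b,b^*)$, so that $\theta\notin C$ and $\kappa=\kappa(\theta)>\kappa^*$. Define the increasing affine map
$$T\delta=\chi_0(x^*)+\chi_0'(x^*)(\delta-x^*)+\frac{\kappa-\kappa^*}{2}.$$
A concave function lies below its tangents, so (B.2) gives
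$$T\delta>\chi_0(\delta),\qquad \kappa-T\delta>\chi_1(\Delta-\delta).$$
Equivalently, for every $\delta$,
$$\Gamma_0(\delta)-\Gamma_0(T\delta)<\eta_0,\qquad \Gamma_1(\Delta-\delta)-\Gamma_1(\kappa-T\delta)<\eta_1.$$
The left sides are continuous and vanish as $|\delta|\to\infty$. They are thus bounded above by positive constants $\eta_d'<\eta_d$. Since $\kappa(\theta')\le\Delta$, hypothesis (i) of Lemma 3 holds for every unit $\theta'$. Hypothesis (ii) holds because $T$ is increasing and affine. Under the resulting $G$, the rule returns nothing in $C$, a contradiction.

(c) Take $\theta$ with $\kappa(\theta)=\kappa^*$. Then $R^+_\theta(t)\ge R^-_{\theta_*}(t)$, with equality only at $t^*$. Unless $w$ is the point mass at $t^*$, it follows that $\theta\in\mathcal B_w$. This set is open and $b^*<\pi/2$, so $b(\mathcal B_w)>b^*$.

(d) Symmetry gives $x^*=\Delta/2$, and hence the formula. Put $\gamma=\Gamma(\Delta/2)$. At the threshold $\Delta/2$, the direction $\theta_*$ has observed sensitivity and specificity above $(1-\epsilon)\gamma$. So does any maximizer $(\theta,\delta)$. Its uncontaminated specificity $\Gamma(\delta)$ and sensitivity $\Gamma\{\kappa(\theta)-\delta\}$ therefore both exceed $\gamma-\epsilon/(1-\epsilon)$. Applying $\Gamma^{-1}$ and adding gives $\kappa(\theta)>\kappa^*$. The rule is ROC-based, so (b) gives equality of the biases. ∎

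**Proof of Theorem 3.** Put $\epsilon=\epsilon_0+\epsilon_1$, and extend $R^G_\theta$ to nonzero $\theta$ by scale invariance. Let $\delta(\theta,u)$ be the threshold with observed FPR $u$. By the implicit function theorem, $\delta(\theta,u)$ and $R^G_\theta(u)$ are continuously differentiable. At $(\theta_t,t)$, the latter has derivative zero in $\theta$ and $\lambda$ in $u$.

*Upper bound.* Whenever $G\in\mathcal N(F)$, Lemma 1 gives
$$V^F(t)-R^F_{\theta_t}(t)\le\frac{V^G\{t+\epsilon_0(1-t)\}-R^G_{\theta_t}(t-\epsilon_0t)+\epsilon_1}{1-\epsilon_1}.$$
By uniqueness, maximizers at level $t+s$ converge to $\theta_t$ as $s\downarrow0$. The mean value theorem then gives $V^G(t+s)\le V^G(t)+\lambda s+o(s)$. Hence $\operatorname{Reg}(\theta_t)\le\epsilon_1+\lambda\epsilon_0+o(\epsilon)$.

*Lower bound.* Let the unit vector $\theta$ depend arbitrarily on $(\epsilon_0,\epsilon_1)$. If $V^G(t)-R^G_\theta(t)\ge(1+\lambda)\epsilon$, the choice $F=G$ suffices. We may therefore assume $\theta\to\theta_t$.

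Fix a unit $v\perp\theta_t$, and let $L$ be a Lipschitz constant of $\delta(\cdot,\cdot)$ near $(\theta_t,t)$. For a constant $K$ chosen below, put $\theta'=\theta+K\epsilon v$ and
$$s(x)=\theta^\top x-\delta(\theta,t),\qquad s'(x)=\theta'^\top x-\delta(\theta',t).$$
Let $E_\pm$ be the unit balls centered at $\delta(\theta_t,t)\theta_t\pm(L+2)v$. On $E_\pm$ we have $\pm(s'-s)\ge K\epsilon$. Define
$$A_0=E_+\cap\{-2K\epsilon/3<s<-K\epsilon/3\},\qquad A_1=E_-\cap\{K\epsilon/3<s<2K\epsilon/3\}.$$
Then $s'>K\epsilon/3$ on $A_0$ and $s'<-K\epsilon/3$ on $A_1$.

The slabs approach the centers of the balls, and the densities are bounded below on the balls. Thus $G_d(A_d)\ge cK\epsilon$ for small $\epsilon$, where $c>0$ does not depend on $K$. Fix $K>\max(1/c,3L)$ and set
$$e_d=(1-\epsilon)\epsilon_d,\qquad H_d=G_d(\,\cdot\mid A_d),\qquad F_d=\frac{G_d-e_dH_d}{1-e_d}.$$
These $F_d$ have positive densities, and $G\in\mathcal N(F)$.

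Use the thresholds $\delta(\theta,t-e_0t)$ and $\delta\{\theta',t+e_0(1-t)\}$. Each is within $L\epsilon<K\epsilon/3$ of the corresponding threshold at $t$. Hence $\theta$ classifies all contaminating observations correctly, and $\theta'$ misclassifies all of them. Both classifiers then have FPR $t$ under $F$, and
$$R^F_{\theta'}(t)-R^F_\theta(t)=\frac{R^G_{\theta'}\{t+e_0(1-t)\}-R^G_\theta(t-e_0t)+e_1}{1-e_1}.$$
By the mean value theorem, this equals $\epsilon_1+\lambda\epsilon_0+o(\epsilon)$. ∎

**Proof of Proposition 1.** A smoothed rate is an average of empirical rates at thresholds $\delta+hZ$, with $Z$ standard normal. Half-spaces form a Glivenko–Cantelli class, and the population rates are uniformly continuous in $(\theta,\delta)$. The smoothed rates of the uncontaminated samples therefore converge uniformly, almost surely, to the population rates.

There is nothing to prove if $t\le\epsilon_0$. Otherwise, put $u=(t-\epsilon_0)/(1-\epsilon_0)$. A classifier attaining $V(u)$ has contaminated smoothed FPR at most $(1-e_0)u+e_0+o(1)$, which is eventually below $t$. The constraint on $(\tilde\theta,\tilde\delta)$ and comparison with this classifier give
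$$\mathrm{FPR}(\tilde\theta,\tilde\delta)\le\frac{t}{1-e_0}+o(1),\qquad \mathrm{TPR}(\tilde\theta,\tilde\delta)\ge V(u)-\frac{e_1}{1-e_1}-o(1).$$
Since $e_d<\epsilon_d$, the inequality in (3.1) eventually holds for $\tilde\theta$. ∎
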